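# `UnSHAP`: Recovering Separated Tree Ensembles with Smoothed Weights from Few SHAP Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *privacy-preserving explanation protocol* hides everything except the explanations that it returns. `XorSHAP`, due to Jetchev and Vuille, is such a protocol for the path-dependent SHAP values of a secret-shared tree ensemble. We bound the secrecy that any protocol with this output can provide.

We study *separated* ensembles: no test is used twice, no node splits on the feature of its parent, and every leaf has depth at least three and contains a training sample. We assume that the low-order bits of the leaf weights are random, and that the recipient chooses the samples and receives high-precision answers. Both requirements involve $O(D\Lambda)$ bits, where $D$ is the depth and $\Lambda$ is logarithmic in the problem parameters.

Our attack, `UnSHAP`, then recovers every split, the exact number of training samples at every node, and the leaf weights up to one constant per tree. If each feature is used by at most $r$ split nodes, it needs $O(rD^4\Lambda^3)$ explanations when no feature repeats along a path, and $O(r^2D^4\Lambda^3)$ otherwise. In the worst case $r$ explanations are necessary. Extraction from predictions, in contrast, needs a number of queries linear in the number of leaves, which can be exponentially larger.

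**Keywords:** Explainable AI, SHAP values, decision tree ensembles, secure multiparty computation, model extraction, query complexity

## 1 Introduction

### 1.1 Motivation

`XorSHAP` [JV23] evaluates the explanations of `TreeSHAP` [LEL18] under secure multiparty computation. Its secret input includes the features, thresholds and leaf weights of the trees. It also includes their *covers*, the numbers of training samples that reach each node. Predictions do not use the covers, but explanations do.

Such a protocol can be improved in cost or in privacy. Better cryptography can withstand stronger adversaries, but it cannot hide what the output determines. The limit on privacy is therefore set by a question of query complexity: *after how many explanations does the recipient know the secret input?*

One might hope that a large model takes many queries to learn. A prediction visits one leaf of each tree, so this is true of predictions. An explanation, however, has one coordinate per feature and depends on every leaf. We show that an attacker can use almost all of this information.

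### 1.2 Our contributions

Consider an ensemble with $L$ leaves and depth $D$. Its $M$ features take values in $\{0,\dots,B\}$, and its covers come from $N$ training samples. Let $r$ be the largest number of split nodes that use one feature, and put $\Lambda=\log_2(rMBN)$.

Our upper bounds assume that the ensemble is separated, that the last $\Theta(D\Lambda)$ bits of each weight are random, and that chosen samples are explained with $\Theta(D\Lambda)$ further bits of accuracy. Section 2.3 gives the exact conditions.

- **Recovery (Theorem 1).** `UnSHAP` recovers all trees and covers, and the weights up to one additive constant per tree, in polynomial time. It uses $O(rD^4\Lambda^3)$ explanations if no feature repeats along a path, and $O(r^2D^4\Lambda^3)$ otherwise.
- **Near-optimality (Proposition 1).** In the worst case $r$ explanations are necessary, even with exact answers. The first bound is therefore tight up to the factor $D^4\Lambda^3$.
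- **Predictions and rounding (Proposition 2).** For uniformly random weights, $\Omega(L)$ predictions are necessary even if all splits are known. For full trees, rounding the explanations to a fraction $\alpha$ of the weight range forces $\Omega(\alpha 2^D/(D\log M))$ queries.

For example, take one full tree that uses each of $M=2^D-1$ features once, with $B,N\le 2^{O(D)}$. Under our assumptions, $O(D^7)$ explanations reveal it, whereas $\Omega(2^D)$ predictions are needed. If instead the features are used evenly, so that $r=O(L/M)$, and none repeats along a path, then $L/M$ explanations are necessary and sufficient up to a factor $O(D^4\Lambda^3)$.

The starting point is that $\phi_j(x)$ jumps when $x_j$ crosses a threshold, even if $x$ does not reach the node that holds it. We measure many jumps in each query. These measurements disturb one another, and the pattern of disturbances is itself secret. We show that a majority vote never certifies a disturbed value, and that each round certifies half of the remaining jumps. The trees are then rebuilt from the jumps alone.

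The attacker follows the protocol, so nothing here contradicts the security claim of [JV23]. Our bounds are asymptotic. We have not implemented the attack, and we do not claim that it works at the accuracy of about $10^{-13}$ reported in [JV23].

### 1.3 Prior art

Tramèr et al. [TZJ+16] extract a single tree when each answer identifies the leaf reached. Khouna, Ferry and Vidal [KFV25] extract the decision function of an ensemble from counterfactual explanations. They use $O(\prod_j(r_j+1))$ queries, where $r_j$ is the number of thresholds on feature $j$. Both attacks query every region of the partition that they recover.

Extraction from SHAP values has mostly been studied experimentally. `AUTOLYCUS` [OHA24] uses attributions to guide the training of a surrogate. Magara et al. [MZH+26] find that SHAP rankings give that attack no systematic advantage. The survey [OHA26] covers further attacks, including the recovery of the explained sample [LJX22]. We know of no earlier proof of exact tree recovery from SHAP values, or of the recovery of covers from them. Covers matter because white-box access to forests and their sample counts has been used to reconstruct training sets [FFPV24].

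The closest theorem is due to Milli et al. [MSDH19]. They recover a two-layer ReLU network from jumps in its gradient, saving roughly a factor of the input dimension. We take the idea of measuring jumps from their work.

Several other ingredients are classical. Perturbing non-interacting variables together comes from sparse Jacobian estimation [CPR74], where the pattern is known in advance. Random perturbations that prevent cancellation come from smoothed analysis [ST04] and have been used to learn sparse polynomials [KSDK14]. Lemma 1 is Owen's formula [Owe72], applied to trees as in [WMY26]. Lemma 5 is related to recovering sampling weights from inclusion probabilities [CDL94].

### 1.4 Organization of the paper

Section 2 fixes the model. Section 3 presents `UnSHAP` and proves it correct. Section 4 counts its queries and its running time, and Section 5 proves the lower bounds.

## 2 Background and Preliminaries

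### 2.1 Decision tree ensembles

An ensemble consists of $T$ binary trees with $L$ leaves in total and largest leaf depth $D$. A split node $n$ has a *test* $(j_n,t_n)$, and sends $x\in\{0,\dots,B\}^M$ to the left exactly when $x_{j_n}<t_n$. Two split nodes are *related* if one is an ancestor of the other. The leaf weights $w_\ell$ are fixed-point numbers, which we scale to be integers.

The cover $c_v$ is the number of training samples that reach node $v$. All covers are assumed positive, so $N>D$. The trees need not be full, and a tree padded as in [JV23, §3.3] is identified with its pruned version.

For a node $v$ and a feature $i$, define:

- $\mathcal F_v$, the set of features used by the strict ancestors of $v$;
- $I_{v,i}$, the nonempty interval of values of $x_i$ allowed on the path to $v$;
- $O_{v,i}(x)$, the indicator of $x_i\in I_{v,i}$;
- $Z_{v,i}$, the product of the ratios $c_{\rm child}/c_n$ over the edges of that path which leave a node $n$ with $j_n=i$.

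If $i\notin\mathcal F_v$, then $O_{v,i}=Z_{v,i}=1$. Otherwise $0<Z_{v,i}<1$, and $I_{v,i}$ omits $0$ or $B$. The ratios telescope, so

$$c_v=N\prod_i Z_{v,i}.\tag{1}$$

We repeatedly use *additivity*. If $v$ splits on $i$, then $O_{v,i}$ and $Z_{v,i}$ are the sums of the corresponding quantities for its two children. On every other feature, the three nodes agree.

### 2.2 SHAP values for decision trees

The output of `XorSHAP` is the vector $\phi(x)$ of Shapley values of the game

$$f_S(x)=\sum_\ell w_\ell\prod_{i\in S}O_{\ell,i}(x)\prod_{i\notin S}Z_{\ell,i};$$

see [JV23, (7) and Lemma 4]. Put

$$\rho_{v,i}(p,x)=p\,O_{v,i}(x)+(1-p)Z_{v,i},\qquad K_{v,j}(x)=\int_0^1\prod_{i\ne j}\rho_{v,i}(p,x)\,dp>0.$$

**Lemma 1.** *We have*

$$\phi_j(x)=\sum_\ell w_\ell\,\bigl(O_{\ell,j}(x)-Z_{\ell,j}\bigr)K_{\ell,j}(x).\tag{2}$$

*Proof.* The Shapley weight of $f_{S\cup\{j\}}-f_S$ is $|S|!(M-1-|S|)!/M!=\int_0^1p^{|S|}(1-p)^{M-1-|S|}dp$. For each leaf, the sum over $S$ then factors. ∎

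The coefficient of $w_\ell$ in (2) depends only on the features in $\mathcal F_\ell$, and it vanishes if $j\notin\mathcal F_\ell$. Its denominator divides $(D+1)!$ times the product of the covers above $\ell$, and so is at most $N^{2D}$. The same bound holds for every $K_{v,j}(x)$.

### 2.3 The query model

The attacker knows $M,B,N,D$ and $r$, and submits samples $x$ of its choice. The answers are *$s$-accurate* if each coordinate is within $2^{-s}$ of $\phi_j(x)$. The errors may be adversarial.

**Definition 1.** *An ensemble with positive covers is* separated *if*

i) *no two split nodes of the ensemble have the same test;*

ii) *no split node uses the same feature as its parent;*

iii) *every leaf has depth at least three.*

**Definition 2.** *The weights are* $s$-smoothed *if, given the splits and covers, they are independent and no weight takes any one value with probability greater than $2^{-s}$.*

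For instance, start from arbitrary weights and randomize their last $s$ bits. Sufficiently fine independent noise on the leaves also qualifies, so such noise does not protect the covers.

*Remark 1.* Adding a constant to all weights of one tree leaves $\phi$ unchanged, so these constants cannot be recovered. Nor can i) or ii) simply be deleted. If two trees have the same shape and tests, then $\phi$ sees only the sums of their weights. If a parent and child use the same feature, then rotating the two nodes preserves every $I_{\ell,i}$ and $Z_{\ell,i}$, and hence $\phi$.

**Definition 3.** *A* grid of size $h$ *is a family of sets $H_i\subseteq\{0,\dots,B\}$, each with at most $h$ elements, such that $H_i$ contains $0$ and $B$ and meets $I_{\ell,i}$ for every leaf $\ell$.*

If no feature repeats along a path, then $H_i=\{0,B\}$ is a grid. In every case, adding the thresholds of feature $i$ to $\{0,B\}$ gives a grid.

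## 3 `UnSHAP`: From Explanations to the Secret Input

### 3.1 Notations

Fix the splits and covers of a separated ensemble. Regarding the weights as indeterminates, each $\phi_j(x)$ is a linear *form*, and a query supplies an estimate of its value. For now we allow the attack *zero tests*, which decide whether a form that it has estimated is identically zero. Section 3.6 implements them.

"With high probability" means with failure probability at most $2^{-c\Lambda}$, where $c$ can be made any constant by adjusting the hidden constants.

A *probe* is a triple $(j,a,b)$ with $0\le a<b\le B$. It is a *unit* probe if $b=a+1$. It *crosses* a node $n$ if $j_n=j$ and $a<t_n\le b$. We keep at most $2r$ probes per feature, with disjoint ranges $(a,b]$. Thus each node is crossed by at most one probe.

Put $q=1/(32rD)$. A *trial at a base point $x$* has three steps.

1. Independently for each feature, activate at most one of its probes, so that each probe is active with probability $q$.
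2. Obtain $x^{\rm lo}$ and $x^{\rm hi}$ from $x$ by setting coordinate $j$ to $a$ and to $b$, respectively, for every active probe $(j,a,b)$. Query both points.
3. Give each active probe $(j,a,b)$ the *reading* $\phi_j(x^{\rm lo})-\phi_j(x^{\rm hi})$.

A *round* consists of $\Theta(\Lambda/q)$ independent trials.

### 3.2 Locating the thresholds

Let $R$ be the set of unfinished features, initially all of them. A *phase* starts with the probe $(j,0,B)$ for each $j\in R$, and repeats the following $\lceil\log_2B\rceil$ times.

1. Bisect every probe that is not a unit probe.
2. Run a round at the base point $0$, and discard each probe that has a zero reading.
3. If a feature has more than $r$ probes left, delete them and suspend the feature for this phase.

Features that were not suspended are finished. Their probes are stored and take no part in later phases.

**Lemma 2.** *With high probability, all features finish within $1+\log_2M$ phases. The stored probes are unit probes, number at most $r$ per feature, and cross every split node.*

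*Proof.* Suppose that $(j,a,b)$ crosses a node. Choose a crossed node $n$ with no crossed ancestor. Its ancestors treat all values of $x_j$ in $[a,b]$ alike, and $t_n\in I_{n,j}$. Hence $a,b\in I_{n,j}$. Some leaf $\ell$ in the left subtree of $n$ therefore has $a\in I_{\ell,j}$ and $b\notin I_{\ell,j}$. Its coefficient in any reading of the probe is

$$(1-Z_{\ell,j})K_{\ell,j}(x^{\rm lo})+Z_{\ell,j}K_{\ell,j}(x^{\rm hi})>0.$$

So step 2 never discards this probe, which proves the second assertion.

For $j\in R$, let $d(j)$ count the nodes with a feature in $R$ that are related to some node with feature $j$. At most $r|R|$ nodes have a feature in $R$, and each has fewer than $D$ ancestors. Thus $\sum_{j\in R}d(j)\le2rD|R|$, and at least half of the features in $R$ satisfy $d(j)\le4rD$.

Take such a feature $j$ and a probe on it that crosses no node. By (2), its reading is zero unless another active probe crosses one of the $d(j)$ nodes. Given that our probe is active, this has probability at most $4rDq=1/8$. Each trial thus discards it with probability at least $q/2$, and a round does so with high probability.

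Consequently $j$ retains at most $r$ probes and is never suspended. Each phase finishes at least half of $R$. ∎

### 3.3 Measuring the jumps

The *jump* of a unit probe $\tau=(j,t-1,t)$ at $x$ is

$$A_\tau(x)=\phi_j(x|_{x_j=t-1})-\phi_j(x|_{x_j=t}).$$

This is the reading that $\tau$ would have if it were the only active probe.

Fix $x$, and let $V$ initially be the set of stored probes. Run a round at $x$ with the probes of $V$. Whenever more than half of the readings of a probe are the same form, accept that form and remove the probe from $V$. Repeat until $V$ is empty.

**Lemma 3.** *With high probability, this takes $O(\Lambda)$ rounds, and the form accepted for each $\tau$ is $A_\tau(x)$.*

*Proof.* With high probability, each probe of $V$ is active in $\Omega(\Lambda)$ trials of a round.

*Correctness.* Fix $\tau$ and a leaf $\ell$. Given that $\tau$ is active, another feature of $\mathcal F_\ell$ has an active probe with probability at most $Drq=1/32$. If none does, then $w_\ell$ has the same coefficient in the reading as in $A_\tau(x)$.

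By Chernoff and union bounds, for every pair $(\tau,\ell)$ this coefficient is correct in more than half of the readings of $\tau$. Two majorities intersect. An accepted form therefore has the correct coefficient at every leaf.

*Progress.* For $\tau,\tau'\in V$ on different features, draw an arrow $\tau\to\tau'$ if $\tau$ crosses a node $n$ that is related to a node $n'$ with the feature of $\tau'$.

By i), each $\tau$ crosses at most one node. So at most $Dr$ arrows leave each $\tau$ with $n'$ an ancestor of $n$. At most $rD$ arrows enter each $\tau'$ with $n$ an ancestor of $n'$. There are thus at most $2rD|V|$ arrows, and at least half of the probes have at most $8rD$ neighbours.

Let $\tau$ be such a probe, on feature $j$. Given that $\tau$ is active, with probability at least $3/4$ no neighbour is active. In that event, consider a leaf $\ell$ with $j\in\mathcal F_\ell$.

- If $\tau$ crosses a node above $\ell$, then no other feature of $\mathcal F_\ell$ has an active probe. The coefficient of $w_\ell$ is therefore correct.
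- Otherwise no active probe crosses a node above $\ell$, since such a probe would have an arrow to $\tau$. The coefficient is then zero both in the reading and in $A_\tau(x)$.

So the reading equals $A_\tau(x)$. With high probability this holds for a majority of the readings, and $\tau$ is removed. Each round at least halves $V$. ∎

A probe that crosses no node has jump zero. Any other probe has a nonzero jump, by the proof of Lemma 2. We can therefore identify the remaining probes with the split nodes, and write $A_n$ for the jump at $n$.

Let $\mathcal A^+(v,j)$ be the set of leaves reached from $v$ by turning right at every node with feature $j$, and either way at other nodes. Define $\mathcal A^-(v,j)$ in the same way with left turns. Additivity gives, for either sign $\sigma$,

$$\sum_{\ell\in\mathcal A^\sigma(v,j)}K_{\ell,j}=K_{v,j}.\tag{3}$$

Let $n$ have feature $j$, left child $n_+$ and right child $n_-$. By i), only leaves below $n$ distinguish $x_j=t_n-1$ from $x_j=t_n$. These two values are the maximum of $I_{n_+,j}$ and the minimum of $I_{n_-,j}$. Hence (2) gives

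$$A_n=\sum_{\ell\in\mathcal A^+(n_+,j)}w_\ell K_{\ell,j}-\sum_{\ell\in\mathcal A^-(n_-,j)}w_\ell K_{\ell,j}.\tag{4}$$

### 3.4 Descriptors and profiles

Fix a grid of size $h$. The *small points* are $0$, the points $a\mathbf e_i$ with $a\in H_i$, and the points $B\mathbf e_i+B\mathbf e_k$ with $i\ne k$. There are too many of them to use as base points, so we replace them by a short random list. Say that $x$ *extends* $y$ if it agrees with $y$ on the nonzero coordinates of $y$.

**Lemma 4.** *One can sample a list $\mathcal X$ of $O(hD^3\Lambda)$ points of $\prod_iH_i$ with the following property, with high probability. For every small point $y$ and every set $F$ of at most $2D$ features, some points of $\mathcal X$ extend $y$, and more than half of these agree with $y$ on $F$.*

*Proof.* Choose all coordinates independently. Coordinate $i$ is $B$ with probability $1/(16D)$, is uniform in $H_i$ with probability $1/(16D)$, and is $0$ otherwise.

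A point extends $y$ with probability at least $1/(256hD^2)$. Given this, it agrees with $y$ on $F$ with probability at least $1-2D/(8D)=3/4$. There are $2^{O(D\Lambda)}$ pairs $(y,F)$, so Chernoff and union bounds apply. ∎

The attack measures all jumps at every $x\in\mathcal X$. **It makes no further queries.**

A *descriptor* is a family of pairs $(I_i,Z_i)$, one per feature, where $I_i$ is a nonempty interval of $H_i$ and $Z_i>0$. Feature $i$ is *relevant* if $I_i\ne H_i$. We require that at most $D$ features are relevant, and that $Z_i=1$ for the others. The *profile* of the descriptor is

$$K(x)=\int_0^1\prod_i\bigl(p\,[x_i\in I_i]+(1-p)Z_i\bigr)dp.$$

A descriptor is *simple* if its numbers $Z_i$ are fractions in $(0,1]$ whose denominators have product at most $N^D$. A simple descriptor can be written with $O(D\Lambda)$ bits, so there are $2^{O(D\Lambda)}$ of them.

Node $v$ has the simple descriptor $(I_{v,i}\cap H_i,Z_{v,i})_i$. Its descriptor *outside $j$* is obtained by resetting entry $j$ to $(H_j,1)$, and has profile $K_{v,j}$.

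**Lemma 5.** *Let $K$ be a profile and $\delta\ne0$. The values of $\delta K$ at the small points determine $\delta$ and the descriptor. For simple descriptors and integer $\delta$, both can be computed in polynomial time. Two profiles that are proportional on $\mathcal X$ have the same descriptor.*

*Proof.* The profile is positive, and strictly increasing in each relevant bit $[x_i\in I_i]$. The values $|\delta K(a\mathbf e_i)|$ therefore give the set $F$ of relevant features and all the intervals.

Put $\theta_i=1/Z_i$ and $\omega_m=\int_0^1p^m(1-p)^{|F|-m}dp$. For $U\subseteq F$, let

$$g(U)=\sum_{S\subseteq U}\omega_{|S|}\prod_{i\in S}\theta_i.$$

Then $K(x)$ is a constant multiple of $g(\{i\in F:x_i\in I_i\})$.

Let $Q=\{i\in F:0\in I_i\}$, and note that $B\notin I_i$ for $i\in Q$. Up to a common factor, the small points thus give $g$ at $Q$, at $Q$ with one or two elements removed, and at $Q$ with one element added. For distinct $i,k\in Q$,

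$$\frac{\theta_i}{\theta_k}=\frac{g(Q\setminus\{k\})-g(Q\setminus\{i,k\})}{g(Q\setminus\{i\})-g(Q\setminus\{i,k\})}.$$

If $Q\neq\emptyset$, it remains to fix the common scale of $(\theta_i)_{i\in Q}$. The known number

$$\sum_{i\in Q}\Bigl(1-\frac{g(Q\setminus\{i\})}{g(Q)}\Bigr)$$

is the mean of $|S|$ when $S\subseteq Q$ has probability proportional to its term in $g(Q)$. The derivative of this mean with respect to the logarithm of the scale is the variance of $|S|$, which is positive. So the scale is determined. For a simple descriptor, bisection finds one $Z_i$ to within $N^{-2D}/4$, and continued fractions then give it exactly.

For $i\in F\setminus Q$, the ratio $g(Q\cup\{i\})/g(Q)$ is now a known, strictly increasing affine function of $\theta_i$. This determines the remaining entries, and then $\delta$.

Finally, two profiles together depend on at most $2D$ features. If they are proportional on $\mathcal X$, then by Lemma 4 they are proportional on the small points. ∎

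### 3.5 Rebuilding the trees

Let $E(x)$ be a form for each $x\in\mathcal X$, and let $J$ be a profile. Call $E$ *parallel* to $J$ if all the forms

$$E(x)J(x')-E(x')J(x),\qquad x,x'\in\mathcal X,\tag{5}$$

are zero. Equivalently, the coefficient of each weight in $E$ is a constant multiple of $J$ on $\mathcal X$.

The attack marks split nodes as *solved* from the bottom up. For a solved node $v$, it knows:

- the subtree rooted at $v$, with its tests;
- the differences between the leaf weights of that subtree;
- the descriptors of all strict descendants of $v$, except for entry $j_v$ of those children of $v$ that are leaves.

**3.5.1 Terminal splits.** A split node is *terminal* if both of its children are leaves.

For each split node $n$ and each small point $y$, take the median of the estimates of $A_n(x)$ over the points $x\in\mathcal X$ that extend $y$. Round it to the nearest fraction with denominator at most $N^{2D}$. Run the algorithm of Lemma 5 on these numbers, within its time bound. Mark $n$ as solved if it returns a simple descriptor whose profile is parallel to $A_n$.

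**Lemma 6.** *Suppose that sibling leaves have different weights and that the estimates of the jumps have error less than $N^{-4D}/2$. Then exactly the terminal splits are marked, and their data are correct.*

*Proof.* Put $j=j_n$. If $n$ has leaf children $\ell,\ell'$, then (4) reads $A_n=(w_\ell-w_{\ell'})K_{n,j}$. By Lemma 4, each median approximates $A_n(y)$, and rounding makes it exact. Lemma 5 returns the weight difference and the common descriptor of the two leaves outside $j$.

Otherwise $n$ has a child that splits on a feature $i$, and $i\ne j$ by ii). Each of the two subtrees of that child contributes a leaf to (4). These two leaves have disjoint intervals on feature $i$. By Lemma 5, their coefficients are not multiples of a single profile. ∎

**3.5.2 Merging subtrees.** Let $v$ be solved and put $i=j_v$. Let $b_v<t_v\le b_v'$ be the consecutive elements of $H_i$ around its threshold.

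A *completion* of $v$ guesses the missing entry of each leaf child $\ell$. It chooses an interval of $H_i$, ending at $b_v$ for a left child or starting at $b_v'$ for a right child. It also chooses $\hat c\in\{1,\dots,N\}$ and sets

$$\hat Z_{\ell,i}=\hat c\Big/\Bigl(N\prod_{k\ne i}Z_{\ell,k}\Bigr).$$

Additivity then assigns entries to $v$, and we discard the completion if these do not form a descriptor. There are at most $(Nh)^2$ completions, and by (1) the true one is among them. Hats denote quantities computed from a completion. For $j\neq j_v$, identity (3) also holds with hats.

A *proposal* consists of an unsolved node $n$, with feature $j$, and proposed children $v_+,v_-$. Each $v_\sigma$ is either the symbol "leaf", or a solved node together with a completion. A proposed node must have no assigned parent and a feature different from $j$.

At least one $v_\sigma$ must be a node. If both are, they must be distinct, and their completed descriptors must agree outside $j$. Let $J=\hat K_{v_\sigma,j}$ be the resulting profile, and put

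$$E=A_n-\sum_{\sigma:\ v_\sigma\text{ is a node}}\ \sigma\sum_{\ell\in\mathcal A^\sigma(v_\sigma,j)}w_\ell\hat K_{\ell,j}.\tag{6}$$

The proposal is *accepted* if $E$ is parallel to $J$.

The attack knows the weights below $v_\sigma$ only up to a common shift. By (3), such a shift changes $E$ by a multiple of $J$. So the attack can still evaluate the forms (5).

**Lemma 7.** *A proposal is accepted if and only if it gives the true children of $n$ and their true completions.*

*Proof.* For the true proposal, (4) shows that $E$ is either zero or $\pm w_\ell J$ for a leaf child $\ell$. So it is accepted. Conversely, consider an accepted proposal.

*Step 1: a proposed node $v=v_\sigma$ is $n_\sigma$ or lies below it.* Put $i=j_v$, and take $\ell\in\mathcal A^\sigma(v,j)$ in the left subtree of $v$. Choose $b\in H_i$ in both the true and the completed interval of $\ell$ on feature $i$. If $\ell$ is a child of $v$, take $b=b_v$; otherwise the two intervals coincide on $H_i$. Neither interval contains $b_v'$.

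By Lemma 4, there are $x,x'\in\mathcal X$ that agree on $\mathcal F_\ell$ with $b\mathbf e_i$ and $b_v'\mathbf e_i$, respectively. The completed interval of $v$ contains both $b$ and $b_v'$. Therefore

$$J(x)=J(x'),\qquad K_{\ell,j}(x)>K_{\ell,j}(x'),\qquad \hat K_{\ell,j}(x)>\hat K_{\ell,j}(x').$$

The proposed subtrees are disjoint, so the coefficient of $w_\ell$ in $E$ is $\epsilon K_{\ell,j}-\sigma\hat K_{\ell,j}$, where $\epsilon\in\{0,\pm1\}$ is its sign in (4). This coefficient must take the same value at $x$ and $x'$, which forces $\epsilon=\sigma$.

So $\ell$ lies in the subtree of $n_\sigma$, and both $n$ and $v$ are ancestors of $\ell$. Every split node in the subtree of $v$ is solved, and $n$ is not. The claim follows.

*Step 2: the children are correct.* If $n_\sigma$ is a leaf, Step 1 shows that $v_\sigma$ is the symbol "leaf". Suppose that $n_\sigma$ is a split node different from $v_\sigma$. Its feature $i$ differs from $j$, so each of its two subtrees contributes a leaf to (4).

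If $v_\sigma$ is "leaf", then by Step 1 neither of these two leaves occurs in the sums subtracted in (6). Both of their profiles are then proportional to $J$. Their intervals on $i$ are disjoint, which contradicts Lemma 5.

If $v_\sigma$ is a node, it lies in one of the two subtrees. The leaf $\ell'$ from the other subtree does not occur in the subtracted sums. By Lemma 5, $I_{\ell',i}\cap H_i$ equals the completed interval of $v_\sigma$ on $i$. That interval meets the true interval $I_{v_\sigma,i}$: it is correct if $i\ne j_{v_\sigma}$, and it contains $b_{v_\sigma}$ otherwise. But $I_{v_\sigma,i}$ and $I_{\ell',i}$ are disjoint, a contradiction.

*Step 3: the completions are correct.* Let $v=n_\sigma$ be a split node with a leaf child, and put $i=j_v$. For every $\ell\in\mathcal A^\sigma(v,j)$, the difference $K_{\ell,j}-\hat K_{\ell,j}$ is a multiple of $J$ on $\mathcal X$. Summing and using (3), so is $K_{v,j}$.

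By Lemma 5, the completed entry $i$ of $v$ is correct, and $J=K_{v,j}$. The guessed intervals are the parts of the interval of $v$ on either side of $t_v$, so they are correct too. For a leaf child $\ell$ of $v$, it follows that

$$K_{\ell,j}-\hat K_{\ell,j}=(Z_{\ell,i}-\hat Z_{\ell,i})\,G,\qquad G=\int_0^1(1-p)\prod_{k\notin\{i,j\}}\rho_{v,k}\,dp.$$

It remains to show that $G/J$ is not constant on $\mathcal X$. By Lemma 4, it suffices to show this on the small points.

If $i\in\mathcal F_v$, then $J$ varies along the $i$th axis and $G$ does not.

If $i\notin\mathcal F_v$, then $G/J$ is the mean of $1-p$ under the density proportional to $\prod_{k\ne j}\rho_{v,k}$. By iii), $n$ has a parent. The feature $k$ of that parent differs from $j$ by ii), and from $i$ because $k\in\mathcal F_v$. Changing $O_{v,k}$ from $0$ to $1$ multiplies the unnormalized density by $1+p/((1-p)Z_{v,k})$. This factor is strictly increasing in $p$, so the mean of $1-p$ strictly decreases.

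In both cases $\hat Z_{\ell,i}=Z_{\ell,i}$. ∎

An accepted proposal solves $n$. It supplies the required descriptors, since a leaf child of $n$ has profile $J$ outside $j$.

To connect the weights, fix a leaf $\ell_\sigma$ on each side of $n$. Evaluate (6) with the known difference $w_\ell-w_{\ell_\sigma}$ in place of $w_\ell$ in the subtracted sums. By (3) and (4), the result is $(w_{\ell_+}-w_{\ell_-})J$. Dividing by $J$ and rounding gives this integer difference.

### 3.6 Putting everything together

`UnSHAP` locates the thresholds, measures the jumps on $\mathcal X$, and solves the terminal splits. It then tries all proposals repeatedly until every split node is solved.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $s\ge CD\Lambda$. Let the ensemble be separated, with $s$-smoothed weights, and let the answers be $s$-accurate. Given a grid of size $h$, `UnSHAP` makes*

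$$O(rhD^4\Lambda^3)$$

*queries. With probability at least $1-2^{-\Lambda}$, it outputs all trees with their tests and covers, and the weights up to one additive constant per tree.*

*If no feature repeats along a path, one may take $h=2$. In every case, the attack can construct a grid with $h\le r+2$ itself.*

*Proof.* Suppose first that all zero tests and roundings are correct, and that sibling leaves have different weights. Lemmas 2–4 supply the jumps with high probability. The values $b$ of the stored probes $(j,a,b)$, together with $0$ and $B$, give a grid of size at most $r+2$.

Lemma 6 solves the terminal splits. By Lemma 7, no false proposal is accepted, and a deepest unsolved node always has an accepted proposal. Hence all split nodes become solved. No root has a leaf child, so all descriptors are then known, and (1) gives the covers.

We now implement the zero tests. Every tested form is a reading, a difference of two readings, or a form (5). Its coefficients have denominators $N^{O(D)}$. This follows from Section 2.2, the definition of a simple descriptor, and the identity $\hat Z_{\ell,i}=Z_{\ell,i}\hat c/c_\ell$. So each nonzero coefficient has absolute value at least $\gamma=N^{-c_1D}$, for an absolute constant $c_1$.

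Each estimate combines exactly known numbers with at most four answer coordinates, using multipliers of size $N^{O(D)}$. For large $C$, its error is at most $\gamma/5$. The roundings of Section 3.5 are then also exact, because nonzero profile values are at least $N^{-O(D)}$. Declare a form zero when its estimate has absolute value at most $\gamma/5$.

This rule can err only on a nonzero form whose value lies in $[-2\gamma/5,2\gamma/5]$. Fix such a form, and condition on all weights except one with a nonzero coefficient. At most one integer value of that weight puts the form in this interval. The event therefore has probability at most $2^{-s}$.

Now fix the random choices of the attack. In the run with correct zero tests, the tested forms do not depend on the values of the weights or on the answer errors, with one exception. The profile tried in Section 3.5.1 may depend on them, but it belongs to the fixed family of $2^{O(D\Lambda)}$ simple profiles.

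So all tested forms belong to a family of size $2^{O(D\Lambda)}$ that is independent of the weights. Add the differences of sibling weights to this family. Except with probability $2^{O(D\Lambda)-s}$, no nonzero member has its value in $[-2\gamma/5,2\gamma/5]$. By induction on the steps, the actual run then coincides with the correct run.

The number of queries is computed in the next section. ∎

*Remark 2.* Covers can also leak from ensembles that are not separated. Lemma 2 does not use i)–iii). In Lemma 3, a unit probe may now cross up to $r$ nodes, so the proof holds with $q/r$ in place of $q$. The first paragraph of the proof of Lemma 6 then applies to every terminal split $n$ whose test is used nowhere else. Under the same smoothing and accuracy assumptions, $O(r^3D^4\Lambda^3)$ queries give its descriptor outside $j_n$. If $j_n\notin\mathcal F_n$, then the product in (1), taken over this descriptor, gives $c_n$.

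## 4 Complexity Analysis

A round uses $O(rD\Lambda)$ queries, all of which can be submitted in one batch. We stop the attack if it exceeds the bounds of Lemma 2 or Lemma 3.

- **§3.2.** There are $O(\Lambda)$ phases of $O(\Lambda)$ rounds, which makes $O(rD\Lambda^3)$ queries.
- **§3.3 and §3.4.** Each of the $O(hD^3\Lambda)$ base points takes $O(\Lambda)$ rounds, which makes $O(rhD^4\Lambda^3)$ queries.
- **§3.5.** No queries are made. There are at most $rM$ merges, and each examines $O((rM)^3(Nh)^4)$ proposals.

The total is $O(rhD^4\Lambda^3)$ queries. The base points can be treated in parallel, so $O(\Lambda^2)$ batches suffice. The running time is polynomial in $r$, $M$, $N$, $h$, $\log B$ and the bit length of the answers.

## 5 Lower Bounds

The first bound holds in a small neighbourhood of any separated ensemble whose thresholds have room to move.

**Proposition 1.** *Fix a separated ensemble and a feature $j$ with $r$ thresholds, no two consecutive and none equal to $B$. Add an independent uniform bit to each of these thresholds. An algorithm making fewer than $r$ exact SHAP queries recovers the resulting ensemble with probability at most $1/2$.*

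*Proof.* Move each training value $x_j=t_n$, for $j_n=j$, to $t_n+1$. This changes no cover, and all perturbed ensembles are then separated with the same covers.

The answer at $x$ depends on the bit of node $n$ only if $x_j$ equals the original threshold $t_n$. So each query depends on at most one bit. After fewer than $r$ queries, some bit is still uniform given the answers. ∎

The next bounds hold even when only the weights are secret.

**Proposition 2.** *Let the splits and covers of a separated ensemble be public. Let the weights be independent and uniform in $\{0,\dots,2^s-1\}$, where $s\ge\max(1,\log_2T)$. Recovering them up to one constant per tree, with probability at least $1/2$, requires*

a) *$\Omega(L)$ queries if the answers are exact predictions;*

b) *$\Omega(L/M)$ queries if the answers are SHAP vectors rounded to the nearest multiples of $2^{-s}$;*

c) *$\Omega\bigl(\alpha sL/(TD\log(2M+1))\bigr)$ queries if they are rounded to the nearest multiples of $\alpha2^s$.*

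*Proof.* Fix the random choices of the algorithm. Any one output is correct for at most $2^{sT}$ of the $2^{sL}$ weight vectors. If it makes $k$ queries with at most $2^\beta$ possible answers each, it succeeds with probability at most $2^{k\beta+sT-sL}$. Since $L\ge8T$, success with probability $1/2$ requires

$$k\beta\ge s(L-T)-1\ge\tfrac34sL.$$

A prediction is a nonnegative integer below $T2^s$, so $\beta=2s$ gives a). Every SHAP value has absolute value at most $T2^s$, so $\beta=O(Ms)$ gives b).

For c), consider one tree. By additivity, $\sum_\ell\prod_i\rho_{\ell,i}(p_i,x)=1$ for all $p_1,\dots,p_M\in[0,1]$. Hence the partial sum $\pi_j$ over the leaves with $j\in\mathcal F_\ell$ does not depend on $p_j$. Setting $p_j$ to $1$ and to $0$, with all other $p_i$ equal to $p$, gives

$$\sum_{\ell:\,j\in\mathcal F_\ell}O_{\ell,j}K_{\ell,j}=\sum_{\ell:\,j\in\mathcal F_\ell}Z_{\ell,j}K_{\ell,j}=\int_0^1\pi_j(p,\dots,p)\,dp.$$

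By (2), the tree contributes at most $2^s\int_0^1\pi_j\,dp$ to $|\phi_j|$. Also $\sum_j\pi_j\le D$, since each leaf is counted at most $D$ times. Therefore $\|\phi(x)\|_1\le TD2^s$.

Rounding at most doubles an absolute value. In units of $\alpha2^s$, an answer is thus an integer vector of $\ell_1$-norm at most $2TD/\alpha$. There are at most $(2M+1)^{2TD/\alpha}$ such vectors, which gives c). ∎

For full trees, $L/T=2^D$. So when $\log M$ is polynomial in $D$, an attack with polynomially many queries in $D$ needs at least $D-O(\log D)$ bits of relative precision.

## 6 Conclusion

For separated ensembles with smoothed weights, no protocol that returns high-precision SHAP values on chosen samples can keep the trees and their covers secret beyond $O(r^2D^4\Lambda^3)$ queries. When no feature repeats along a path, the bound is $O(rD^4\Lambda^3)$, which is optimal up to the factor $D^4\Lambda^3$. Secrecy in this setting is governed by how often a feature is used, and this can be exponentially smaller than the size of the model. Further protection has to come from limiting the queries or changing the output. Proposition 2 shows that coarse rounding provably delays exact recovery of the weights.

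Three questions remain open. The first is the gap between $r$ and $r^2$ when features repeat along paths. The second is full recovery when tests are reused, as happens with the bucketed thresholds of `XorBoost` [DDG+22]. The third is whether $O(D+\Lambda)$ bits of precision suffice in place of $O(D\Lambda)$.
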